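# Optimal Priorities for Recurrent Services Can Count in Binary

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often an optimal schedule changes priorities in a closed fluid queue whose jobs may return after service. For two classes, Feng, Hu, and Kuang (2025) observed numerically that one switch suffices. We show that with $n$ classes the number of switches can be exponential. For every $n\ge4$ we construct an instance, with widely separated parameters, in which every optimal trajectory runs a binary counter. It reverses the priority of one pair of classes at least $2^{n-3}-1$ times and uses exponentially many distinct priority orders. We also prove two upper bounds, assuming distinct return probabilities, positive initial backlogs, and a long horizon. With two classes there is indeed at most one switch. With $n$ classes there are at most $2^{O(n^2\log n)}$, whatever the parameters.

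## 1 Introduction

Clinics, help desks, and repair shops see many of their customers more than once. A manager who chooses whom to serve is therefore also choosing who will come back, and when. Feng et al. (2025) study this decision in a fluid model where class $i$ returns with probability $r_i$ and at rate $\gamma_i$. For two classes with $r_1<r_2$, they find that a fixed priority is optimal exactly when the effective return rates $\kappa_i=r_i\gamma_i$ satisfy $\kappa_1\le\kappa_2$. In the remaining case, their experiments show a single switch from class 1 to class 2.

Our goal is to determine how far this simple structure extends. If every pair of classes traded places at most once, an optimal schedule for $n$ classes would be a list of $O(n^2)$ priority orders. Does a list of polynomial length always suffice?

We answer this question in the same model, changing only the number of classes. We assume that return probabilities are distinct, that every class starts with a backlog, and that the horizon is long enough to clear the backlogs. Our findings are as follows.

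1. For every $n\ge4$, there is an instance in which each subset of $\{2,\dots,n-1\}$ is kept empty at some time while the rest of these classes wait. The subsets appear in binary counting order along every optimal trajectory, which forces at least $2^{n-3}-1$ switches.
2. With two classes, every optimal trajectory has at most one switch. With $n$ classes, it has at most $3n^{2+n(n+1)/2}$.

The main idea is to follow the shadow price of capacity as it falls over time. Suppose the price is about to drop sharply. A suitably chosen small class is set aside just before the drop. The price then pauses halfway down, until enough capacity has been freed to readmit that class. One drop has become two, and a still smaller class can split both of them again.

## 2 Related Literature

First, our work belongs to the study of scheduling with feedback. When served jobs rejoin the queue immediately, a fixed priority order is optimal at a single server with linear holding costs. This holds in the stochastic model of Klimov (1974) and in its fluid counterparts (Chen and Yao, 1993; Bäuerle and Rieder, 2000). When every job returns after an exponential delay and service rates are equal, one obtains a repair problem in which a fixed order is again optimal (Derman et al., 1980). The Erlang-R model (Yom-Tov and Mandelbaum, 2014) combines departures with delayed returns. The closest work to ours is Feng et al. (2025), from which we take the model, the kernel representation of the queues, and the one-switch question. We know of no earlier proof of the one-switch property, and of no bounds on the number of switches for more classes.

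Second, our work concerns the size of optimal fluid controls. Fluid networks without return delays lead to separated continuous linear programs, which Weiss (2008) solves in finitely many steps. Fleischer and Sethuraman (2005) give an approximation scheme and note that solutions of polynomial size were not known to exist. Our dynamics are different, and we make no claim about that question. Optimal control methods for fluid scheduling go back at least to Avram et al. (1995). Doubling the length of a solution with each added component is familiar from Klee and Minty (1972) and Zadeh (1973).

## 3 The Model

There are $n$ classes, with return probabilities $0<r_1<\dots<r_n<1$ and return rates $\gamma_i>0$. Write $\kappa_i=r_i\gamma_i$ and $\theta_i=1-r_i$, and normalize the service capacity to one. The primary queue $q_i^p$ and the return queue $q_i^r$ evolve according to
$$\dot q_i^p=-u_i+\gamma_iq_i^r,\qquad \dot q_i^r=r_iu_i-\gamma_iq_i^r. \tag{1}$$
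A measurable allocation $u$ is *admissible* if $u_i\ge0$, $\sum_iu_i\le1$, and all queues stay nonnegative. It is an *optimal trajectory* if it minimizes $\int_0^T\sum_iq_i^p\,dt$ among admissible allocations. Optimal trajectories exist by weak* compactness.

The mass $w_i=q_i^p+q_i^r$ satisfies $\dot w_i=-\theta_iu_i$, so total service never exceeds $W=\sum_iw_i(0)/\theta_i$. Throughout, we assume that
$$q_i^p(0)>0\ \text{ for all } i,\qquad T>W.$$

Class $i$ is *backlogged* when $q_i^p>0$ and *empty* otherwise. A *backlog period* is a maximal interval on which a given class is backlogged. A class *waits* on an interval if it is backlogged and receives no service there. A class that is *kept empty* on an interval is served there at rate $\gamma_iq_i^r$. This rate is positive, because the initial backlog has already been served.

A trajectory *follows a priority order* on an interval if two conditions hold almost everywhere (a.e.) on it:

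- the server is fully busy whenever some class is backlogged;
- no class is served while a higher-ranked class is backlogged.

The trajectory has *at most $s$ switches* if $[0,T]$ can be cut into at most $s+1$ intervals, on each of which it follows some priority order.

## 4 Main Results

We begin with the lower bound. Let $\mathrm{bit}_j(m)$ denote the coefficient of $2^j$ in the binary expansion of $m$.

**Theorem 1.** *For every $n\ge4$ there is an $n$-class instance, with initially empty return queues, that has the following property. For every $T\ge3$ and every optimal trajectory, there are disjoint intervals $E_0,E_1,\dots,E_{2^{n-2}-1}$ of positive length, in chronological order, such that for $2\le k\le n-1$,*
$$\text{on } E_m,\quad \text{class } k\ \begin{cases}\text{is kept empty}&\text{if }\mathrm{bit}_{k-2}(m)=1,\\ \text{waits}&\text{if }\mathrm{bit}_{k-2}(m)=0.\end{cases}$$
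*Consequently, any sequence of priority orders describing the trajectory*

1. *reverses the ranking of classes 2 and 3 at least $2^{n-3}-1$ times, and*
2. *contains at least $\binom{n-2}{\lfloor n/2\rfloor-1}$ distinct orders.*

Table 1 displays the pattern for five classes. Class 2 must outrank class 3 on $E_1$ and $E_5$, and class 3 must outrank class 2 on $E_2$ and $E_6$.

| | $E_0$ | $E_1$ | $E_2$ | $E_3$ | $E_4$ | $E_5$ | $E_6$ | $E_7$ |
|---|---|---|---|---|---|---|---|---|
| Class 2 | ○ | ● | ○ | ● | ○ | ● | ○ | ● |
| Class 3 | ○ | ○ | ● | ● | ○ | ○ | ● | ● |
| Class 4 | ○ | ○ | ○ | ○ | ● | ● | ● | ● |

*Table 1: The pattern of Theorem 1 for $n=5$ (● kept empty, ○ waits).*

The next result shows that no pair of classes behaves this way on its own. It also shows that, for a fixed number of classes, no choice of parameters can make the number of switches arbitrarily large.

**Theorem 2.** *Under the assumptions of Section 3, every optimal trajectory satisfies the following.*

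1. *If $n=2$, there is $t^*\in[0,T]$ such that class 1 has priority before $t^*$ and class 2 has priority after $t^*$.*
2. *For every $n$, there are at most $n^{n(n+1)/2}$ backlog periods in total, and at most $3n^{2+n(n+1)/2}$ switches.*

Part (1) proves the observation of Feng et al. for all initial states with both primary queues positive. Together, the theorems place the worst-case number of switches between $2^{n-3}-1$ and $2^{O(n^2\log n)}$. We do not know the correct exponent.

The construction uses only the tradeoff that Feng et al. identified: it has $r_1<\dots<r_n$ and $\kappa_1>\dots>\kappa_n$. Consecutive return rates differ by a factor of two. The departure probabilities $\theta_i$, however, are extremely small and are separated by iterated exponentials. Theorem 1 thus limits the structural results that can hold for exactly optimal schedules. It does not assert that the additional switches save much cost.

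## A Proof of Theorem 1

Section A.1 states the optimality conditions. Section A.2 defines a family of instances and passes to a limit of these conditions. Section A.3 shows that each class splits every drop of the limiting price in two, and Section A.4 transfers the conclusion back to the instances.

### A.1 Optimality Conditions

Let $f_i(p)=\gamma_i(p-\theta_i)$.

**Lemma 1.** *For every optimal trajectory there are Lipschitz functions $I_i,P_i$ and measurable functions $v_i$ on $[0,T]$ with*
$$\dot I_i=v_i-P_i,\qquad \dot P_i=f_i(P_i)-\kappa_iv_i,\qquad I_i(T)=0,\quad P_i(T)=1. \tag{2}$$
*Put $\pi=\max_iI_i$, and call class $i$ **tight** when $I_i=\pi$. Then:*

- *(a) $0\le v_i\le P_i$ and $\theta_i<P_i\le1$. Moreover, $v_i=0$ whenever class $i$ is backlogged.*
- *(b) Almost everywhere, only tight classes are served. Every empty class is tight.*
- *(c) There is $\tau\le W$ such that $\pi>0$ on $[0,\tau)$ and the server is fully busy a.e. there. On $[\tau,T]$, every class is empty, $I_i=0$, and $P_i=1$.*
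- *(d) For every $t<\tau$, some class that is backlogged at $t$ is tight at $t$ and along a sequence of times strictly decreasing to $t$.*

*Proof.* See Section C.

We interpret $\pi$ as the price of capacity. Setting $v_i\equiv0$ in (2) gives $I_i(t)=-K_i(T-t)$, where $K_i$ is the cumulative kernel of Feng et al. The functions $v_i$ are the multipliers of the constraints $q_i^p\ge0$. They do not appear in that paper's analysis, and they drive the construction below.

### A.2 The Instances and Their Limit

Set $M=8\cdot4^n$ and $h_k=2^k$. Starting from $\lambda_n=1$ and $b_n=2$, define recursively
$$\xi_k=b_ke^{-3\lambda_k},\qquad \lambda_{k-1}=M/\xi_k,\qquad b_{k-1}=\xi_k/M^2.$$
These numbers satisfy
$$\lambda_kb_k=\frac1M\ \ (k<n),\qquad \sum_{i\le k}b_i\le2b_k,\qquad \sum_{i<k}b_i\le\frac{\xi_k}2\le\frac12. \tag{3}$$
For a large integer $N$, instance $N$ is given by
$$\gamma_k=\frac N{h_k},\qquad \theta_k=\frac{\lambda_kh_k}N,\qquad q_k^p(0)=\frac{b_k}{\gamma_k},\qquad q_k^r(0)=0.$$
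Since $\lambda_{k-1}/\lambda_k\ge M/2>2$, we have $0<r_1<\dots<r_n<1$ for large $N$. Also, $W=\sum_kb_k/\lambda_k\le5/2$. We will show that every sufficiently large $N$ works.

It suffices to treat $T=3$. By Lemma 1(c), an optimal trajectory for this horizon keeps all classes empty on $[5/2,3]$. It can be continued at no cost, since the return flows of empty classes decrease. Hence any optimal trajectory for a longer horizon restricts to an optimal trajectory on $[0,3]$.

Take any sequence $N\to\infty$ and any optimal trajectory for each $N$. Define the *load* and the *bid* of class $k$ by
$$x_k^N=\gamma_kw_k,\qquad J_k^N=NI_k^N+h_kP_k^N.$$

**Lemma 2.** *Along a subsequence, $x_k^N\to x_k$ and $J_k^N\to J_k$ uniformly, $N\pi^N\to\Pi$ pointwise, $u^N\to u$ in the weak-star topology, and $v_k^N\to(J_k-\Pi)^+/h_k$ in $L^1$. The limits have the following properties.*

- *(a) $\Pi$ is nonincreasing and vanishes on $[5/2,3]$.*
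- *(b) $J_k$ is Lipschitz and nonincreasing, $h_k\le J_k\le\Pi+h_k$, and $\dot J_k=-\lambda_k\big(h_k-(J_k-\Pi)^+\big)$ a.e.*
- *(c) $x_k$ is Lipschitz with $x_k(0)=b_k$, and a.e. $\dot x_k=-\lambda_ku_k$ and $0\le u_k\le x_k$.*
- *(d) Almost everywhere, $u_k=x_k$ if $J_k>\Pi$, and $u_k=0$ if $J_k<\Pi$. Moreover, $\sum_ku_k\le1$, with equality if $\Pi>0$.*

*Proof.* See Section C.

By part (c) and (3),
$$\xi_k\le x_k\le b_k,\qquad \sum_k|\dot x_k|\le1+n/M\le2. \tag{4}$$

For $0<z<h_n$, let $\sigma(z)=\inf\{t:\Pi(t)\le z\}$ be the time at which the price falls to $z$. For $z<0$, put $\sigma(z)=3$. Then $\sigma$ is nonincreasing, and $z<\Pi\le z'$ on the open interval $(\sigma(z'),\sigma(z))$.

On $[0,1)$ we have $x_n>1$, so part (d) forces $\Pi\ge J_n\ge h_n$ a.e. there. Thus $1\le\sigma(z)\le5/2$ for $0<z<h_n$. For such $z$ we claim that
$$\sum_{k:\,J_k(t)>z}x_k(t)\ \le\ 1\ \le\sum_{k:\,J_k(t)\ge z}x_k(t)\qquad\text{at }t=\sigma(z). \tag{5}$$
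Just after $t$ we have $\Pi\le z$, so every class in the left sum has $u_k=x_k$. Just before $t$ we have $\Pi>z$, so the server is fully busy and serves only classes in the right sum, each at rate at most $x_k$. Continuity of the loads gives (5).

### A.3 Splitting the Price Drops

Let $\varepsilon_k=2^{-k}$. Part (i) of the next lemma says that, while the price crosses a dyadic block of length $2h_k$, the bid of class $k$ stays near the midpoint of the block. Part (ii) says that the price pauses near every multiple of $h_k$.

**Lemma 3.**

- *(i) If $k<n$ and $y\in[0,h_n)$ is a multiple of $2h_k$, then*
$$|J_k-(y+h_k)|<\varepsilon_k\quad\text{on }\big[\sigma(y+2h_k-\varepsilon_{k+1}),\ \sigma(y+\varepsilon_{k+1})\big].$$
- *(ii) If $k\le n$ and $y\in[0,h_n)$ is a multiple of $h_k$, then*
$$\sigma(y-\varepsilon_k)-\sigma(y+\varepsilon_k)\ge\xi_k/4.$$

*Proof.* We use downward induction on $k$. For $k=n$, the only case is (ii) with $y=0$, where the left side is at least $1/2$.

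Now let $k<n$, and assume both statements for all larger indices. Fix a multiple $y$ of $2h_k$ in $[0,h_n)$, and write
$$\varepsilon=\varepsilon_{k+1},\qquad Z=[y+\varepsilon,\ y+2h_k-\varepsilon],\qquad a=\sigma(y+2h_k-\varepsilon),\qquad c=\sigma(y+\varepsilon).$$

*Step 1: on $[a,c]$, no class $j>k$ bids inside $Z$.* Let $k<j<n$. Since $2h_k$ divides $h_j$, the interval $[y,y+2h_k]$ lies in one half of a dyadic block of length $2h_j$. By (i), throughout $[a,c]$ the bid $J_j$ is at distance less than $\varepsilon_j\le\varepsilon$ from the midpoint of that block. It therefore stays strictly above $Z$ or strictly below $Z$. The bid $J_n\ge h_n$ stays above $Z$.

Let $H$ be the set of classes $j>k$ whose bids stay above $Z$, and put $x_H=\sum_{j\in H}x_j$. Note that $n\in H$.

*Step 2: the price crosses $Z$ quickly.* By (5) and (3),
$$x_H(a)\le1,\qquad x_H(c)\ge1-2b_k,\qquad x_n(c)\ge1/2.$$
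On $(a,c)$ we have $\Pi<J_n$, so $\dot x_H\le\dot x_n=-x_n\le-1/2$. Hence $c-a\le4b_k$. Since $|\dot J_k|\le\lambda_kh_k$, this gives
$$0\le J_k(a)-J_k(c)\le4h_k/M\le\varepsilon/2. \tag{6}$$

*Step 3: the pause that follows determines the bid.* Put $d=\xi_{k+1}/4$, so that $\lambda_kd=M/4$. By (ii) for $k+1$, we have $|\Pi-y|\le\varepsilon$ on $(c,c+d)$. Lemma 2(b) and continuity give $J_k(c)\le y+h_k+\varepsilon$.

For a lower bound, let $D=y+h_k-\varepsilon-J_k$. This function is nondecreasing, and $D<h_n$ because $J_k\ge h_k$. Almost everywhere on $(c,c+d)$,
$$\dot D=\lambda_k\min\{h_k,\ h_k+\Pi-J_k\}\ge\lambda_k\min\{h_k,D\}.$$
If $D(c)\ge\varepsilon/2$, then $D(c+d)\ge\lambda_kd\,\varepsilon/2=M\varepsilon/8\ge h_n$, a contradiction. Therefore $J_k(c)>y+h_k-3\varepsilon/2$.

Together with (6), these bounds give $|J_k-(y+h_k)|\le3\varepsilon/2<\varepsilon_k$ on $[a,c]$. This proves (i).

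*Step 4: the price pauses at the midpoint.* Let $z^\pm=y+h_k\pm\varepsilon_k$. Both points lie in $Z$, and $z^-<J_k<z^+$ on $[a,c]$. By Step 1, the right inequality of (5) at $z^+$ and the left inequality at $z^-$ give
$$x_H(\sigma(z^+))\ge1-\sum_{i<k}b_i\ge1-\frac{\xi_k}2,\qquad x_H(\sigma(z^-))\le1-x_k(\sigma(z^-))\le1-\xi_k.$$
By (4), $x_H$ falls at rate at most 2. Thus $\sigma(z^-)-\sigma(z^+)\ge\xi_k/4$, which is (ii) at $y+h_k$. Statement (ii) at $y$ follows from the case $k+1$, because $\varepsilon_k>\varepsilon_{k+1}$ and $\xi_k\le\xi_{k+1}$. ∎

### A.4 Returning to the Instances

For $0\le m<2^{n-2}$, set
$$y_m=2^n-4m-2,\qquad F_m=\big(\sigma(y_m+\tfrac12),\ \sigma(y_m-\tfrac12)\big).$$
These intervals are nonempty by Lemma 3(ii) with $k=1$. They are disjoint and in chronological order, and $|\Pi-y_m|\le1/2$ on $F_m$. Fix a closed interval $[s,t]\subset F_m$ with $s<t$.

Let $2\le k\le n-1$, and let $y$ be the multiple of $2h_k$ with $y<y_m<y+2h_k$. The numbers $y$, $y+h_k$, and $y+2h_k$ are multiples of 4, so each is at distance at least 2 from $y_m$. Lemma 3(i) therefore applies throughout $F_m$ and gives $|J_k-(y+h_k)|<1/4$. Since $\mathrm{bit}_k(y_m)=1-\mathrm{bit}_{k-2}(m)$, there are two cases.

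- If $\mathrm{bit}_{k-2}(m)=0$, then $J_k\le y_m-7/4$ on $F_m$. On $[s,t]$ we have $NI_k^N\le J_k^N$, which converges uniformly to $J_k$, while $N\pi^N\ge N\pi^N(t)\to\Pi(t)\ge y_m-1/2$. For large $N$, class $k$ is thus nowhere tight on $[s,t]$. By Lemma 1(b), it waits there.
- If $\mathrm{bit}_{k-2}(m)=1$, then $J_k-\Pi>1$ on $F_m$. The $L^1$ limit of $v_k^N$ exceeds $1/h_k$ there. By Lemma 1(a), class $k$ is empty on $[s,t]$ outside a set whose measure tends to zero.

For large $N$, all classes of the second kind are therefore empty simultaneously on a subset of $[s,t]$ of positive measure. There are finitely many backlog periods by Theorem 2(2), whose proof uses only Lemma 1. Hence this subset contains an interval of positive length, which we take as $E_m$.

We have shown that every sequence of optimal trajectories with $N\to\infty$ has a subsequence on which the intervals $E_m$ eventually exist. They therefore exist for all sufficiently large $N$ and all optimal trajectories.

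Finally, an order followed on any subinterval of $E_m$ must rank every class that is kept empty above every class that waits. It ranks class 2 above class 3 when $m\equiv1\pmod4$, and class 3 above class 2 when $m\equiv2\pmod4$. These $2^{n-3}$ intervals alternate, which proves consequence (1).

Within $\{2,\dots,n-1\}$, the classes kept empty on $E_m$ form a top segment of the order. An order has only one top segment of each size, and every subset of size $\lfloor n/2\rfloor-1$ occurs. This proves consequence (2). ∎

## B Proof of Theorem 2

Fix an optimal trajectory and the functions of Lemma 1.

### B.1 Proof of Theorem 2 Part (1)

We first show that $G=P_1-P_2$ changes sign at most once, and then read off the allocation.

Let $Z_i$ be the set of times in $[0,\tau)$ at which class $i$ is empty. On $Z_i$, the other class is backlogged and both classes are tight, by Lemma 1(b) and (d). Hence $\dot I_1=\dot I_2$ a.e. on $Z_i$, and (2) gives
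$$v_1=G\ \text{ a.e. on }Z_1,\qquad v_2=-G\ \text{ a.e. on }Z_2. \tag{7}$$
In particular, $v_1\in\{0,G^+\}$ and $v_2\in\{0,G^-\}$ a.e. on $[0,\tau)$.

It follows that a class attaining $p=\min(P_1,P_2)$ has $v_i=0$ a.e., and so $\dot P_i=f_i(P_i)>0$. Thus $p$ is strictly increasing on $[0,\tau]$, with $p>\theta_2$ and $p(\tau)=1$.

The affine function $\phi=f_1-f_2$ has $\phi(\theta_2)=\gamma_1(\theta_2-\theta_1)<0$. So $\phi(p(t))$ is first negative and then positive, where either phase may be absent. By (2),
$$\dot G=\phi(p)+\gamma_1G^+-\gamma_2G^--\kappa_1v_1+\kappa_2v_2=\phi(p)+\beta G$$
for a bounded measurable function $\beta$. Therefore $G(t)\exp(-\int_0^t\beta)$ first strictly decreases and then strictly increases. It vanishes at $\tau$, so there is $t_0\in[0,\tau]$ with $G>0$ on $[0,t_0)$ and $G<0$ on $(t_0,\tau)$. By (7), the sets $Z_2\cap[0,t_0]$ and $Z_1\cap[t_0,\tau]$ are null.

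Now let $L=I_1-I_2$. We have $\dot L=-G$ where both classes are backlogged, and $\dot L=0$ a.e. elsewhere. Thus $L$ is nonincreasing on $[0,t_0]$ and nondecreasing on $[t_0,\tau]$, with $L(\tau)=0$. Define $t^*=\inf\{t\le t_0:L(t)<0\}$, and put $t^*=t_0$ if this set is empty.

- On $[0,t^*)$ we have $L\ge0$. At almost every time when class 1 is backlogged, so is class 2. Then $L$ is strictly decreasing nearby, so $L>0$ and class 2 is not served.
- On $(t^*,t_0]$ we have $L<0$, so class 1 is not served.
- On $(t_0,\tau)$ we have $L\le0$. At almost every time when class 2 is backlogged, so is class 1. Then $L$ is strictly increasing nearby, so $L<0$ and class 1 is not served.

The server is fully busy before $\tau$, and both classes are empty afterwards. This proves Part (1). ∎

### B.2 Proof of Theorem 2 Part (2)

We arrange the backlog periods in a forest, and bound its branching and its depth. The roots are the $n$ periods that contain time 0.

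On an interval where two classes $j\ne k$ are both backlogged, (2) gives
$$P_j-P_k=\theta_j-\theta_k+Ae^{\gamma_jt}-A'e^{\gamma_kt}$$
for constants $A,A'$. Since $\theta_j\ne\theta_k$, this function has at most two zeros. By Rolle's theorem,
$$I_j-I_k\text{ has at most three zeros on such an interval.} \tag{8}$$

*Step 1: parents.* Let $B$ be a backlog period of class $k$ that starts at $t_1>0$. Class $k$ is empty, and hence tight, at both ends of $B$. Comparing it with the class given by Lemma 1(d) at $t_1$, and using (8), we see that $I_k<\pi$ just after $t_1$. Let $t_2$ be the first later time at which class $k$ is tight. Choose a maximizer $s\in(t_1,t_2)$ of $\pi-I_k$ on $[t_1,t_2]$.

By Lemma 1(d), some class $j\ne k$ is backlogged and tight at $s$. Choose one, and call its backlog period containing $s$ the *parent* of $B$. The function $I_j-I_k$ is smooth near $s$ and has a local maximum there. Hence $P_j(s)=P_k(s)=:\ell$ and $f_j(\ell)\ge f_k(\ell)$.

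If equality held, the third derivative would also vanish at $s$, giving $\gamma_jf_j(\ell)=\gamma_kf_k(\ell)$. Since $f_j(\ell)>0$, this would imply $\gamma_j=\gamma_k$ and then $\theta_j=\theta_k$, which is excluded. Therefore
$$f_j(\ell)>f_k(\ell). \tag{9}$$
We call $s$ the *birth time* of $B$ and $\ell$ its *level*.

*Step 2: a period has at most one child in each class.* Suppose a period of class $j$ has two children of class $k$, born at $s<s'$. By (9), $P_j-P_k$ is positive just after $s$. Let $z\in(s,s']$ be its next zero.

The function $P_j$ increases on $[s,s']$, and the affine function $f_j-f_k$ is positive at $P_j(s)$ and at $P_j(s')$. It is therefore positive at $P_j(z)=P_k(z)$. Almost everywhere near $z$,
$$\dot P_j-\dot P_k=f_j(P_j)-f_k(P_k)+\kappa_kv_k>0.$$
So $P_j-P_k$ is negative just before $z$, a contradiction.

*Step 3: depth.* Let $B_0,\dots,B_m$ be periods, each the parent of the next. Denote their classes by $j_0,\dots,j_m$, and the levels of $B_1,\dots,B_m$ by $\ell_1,\dots,\ell_m$.

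For $1\le e<m$, class $j_e$ is not tight in $B_e$ up to and including the birth time of $B_e$. It is tight at the birth time of $B_{e+1}$, which is therefore later. Since $P_{j_e}$ strictly increases on $B_e$, we obtain $\ell_e<\ell_{e+1}$.

Let $\rho(j,\ell)$ be the number of classes $i$ with $f_i(\ell)<f_j(\ell)$. By (9),
$$\rho(j_e,\ell_e)\le\rho(j_{e-1},\ell_e)-1.$$
Also, $\rho(j_e,\ell_{e+1})-\rho(j_e,\ell_e)$ is at most the number of other lines $f_i$ that meet $f_{j_e}$ over $[\ell_e,\ell_{e+1})$. These ranges are disjoint, and two distinct lines meet at most once. Summing gives
$$0\le\rho(j_m,\ell_m)\le n-1-m+\binom n2,$$
so $m\le\bar m:=n(n+1)/2-1$.

*Step 4: counting.* By Step 3, every period descends from a root in at most $\bar m$ generations. By Step 2, it is determined by the sequence of classes along this descent. The number of periods is therefore at most
$$n\sum_{m=0}^{\bar m}(n-1)^m\le n^{\bar m+1}=n^{n(n+1)/2}.$$

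Their endpoints cut $[0,T]$ into at most $2n^{n(n+1)/2}$ intervals, in whose interiors the set of backlogged classes is constant. By (8), at most $3\binom n2$ further cuts per interval fix a strict ranking of the backlogged classes by $I_i$. On each resulting piece, rank the empty classes first and then the backlogged classes by decreasing $I_i$. The trajectory follows this order, by Lemma 1(b) and (c). Since $2\big(3\binom n2+1\big)\le3n^2$, the bound on switches follows. ∎

## C Proofs of Supplementary Lemmas

### Proof of Lemma 1

*Multipliers.* Let $g_i(t)=\theta_i+r_ie^{-\gamma_it}$. As in Feng et al., integrating (1) gives
$$q_i^p(t)=q_i^p(0)+(1-e^{-\gamma_it})q_i^r(0)-\int_0^tg_i(t-s)u_i(s)\,ds.$$

We use the following multiplier theorem (Luenberger, 1969, Section 8.3, Theorem 1). Suppose a convex functional $C$ is minimized over a convex set $\Omega$, subject to an affine map $Q$ taking values in a convex cone of a normed space. Suppose also that $Q$ sends some point of $\Omega$ into the interior of the cone. Then there is a continuous linear functional $\nu$, nonnegative on the cone, such that any optimal point minimizes $C-\nu(Q)$ over $\Omega$ and satisfies $\nu(Q)=0$.

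Here $\Omega=\{u\ge0:\sum_iu_i\le1\}$, $Q(u)=q^p\in C([0,T])^n$, and the cone consists of the nonnegative functions. The allocation $u=0$ gives an interior point because all $q_i^p(0)>0$. We obtain finite nonnegative measures $\nu_i$, supported on $\{q_i^p=0\}$. By Fubini's theorem, the optimal trajectory maximizes $\sum_i\int I_iu_i\,ds$ over $\Omega$, where
$$I_i(s)=\int_{(s,T]}g_i(t-s)\,\big(dt-\nu_i(dt)\big).$$
Define also
$$P_i(s)=g_i(T-s)+\kappa_i\int_{(s,T]}e^{-\gamma_i(t-s)}\nu_i(dt).$$
This function is bounded and exceeds $\theta_i$. Differentiating in the sense of measures gives
$$dI_i=d\nu_i-P_i\,dt,\qquad dP_i=f_i(P_i)\,dt-\kappa_i\,d\nu_i. \tag{10}$$
Each $I_i$ is right-continuous and can jump only upward. It is smooth and strictly decreasing while class $i$ is backlogged.

For now, put $\pi=\max(0,I_1,\dots,I_n)$. The maximization implies that, a.e., only tight classes are served and the server is fully busy where $\pi>0$.

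*A backlogged class is tight whenever $\pi(t)>0$.* Let $S$ be the set of classes that are empty at such a time $t$. We claim that $S$ cannot receive the full capacity on any interval $(t,t+\eta)$. We may assume $S\ne\emptyset$, so that $t>0$.

Put $Y=\sum_{i\in S}q_i^p$ and $X=\sum_{i\in S}\gamma_iq_i^r$. Since $\dot Y\ge X-1$, $Y(t)=0$, and $Y\ge0$ before $t$, we have $X(t)\le1$. If $S$ received the full capacity, then for $s\in(t,t+\eta)$,
$$X(s)\le\sum_{i\in S}\gamma_iw_i(s)<\sum_{i\in S}\gamma_iw_i(t)=X(t)\le1.$$
Then $\dot Y=X-1<0$ would make $Y$ negative. This proves the claim.

By right-continuity, the server is fully busy just after $t$. So some class $j\notin S$ is served in every right neighborhood of $t$. It is tight along a sequence strictly decreasing to $t$, and hence at $t$.

*The price is continuous and nonincreasing.* We always have $0\le\pi(t-)\le\pi(t)$. If $t>0$ and $\pi(t)>0$, the class $j$ just found gives
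$$\pi(s)\ge I_j(s)>I_j(t)=\pi(t)\quad\text{for all } s \text{ slightly below } t.$$
This proves continuity. It also shows that, on any closed interval, a positive maximum of $\pi$ can occur only at the left endpoint. Hence $\pi$ is nonincreasing.

*Empty classes are tight.* If $q_i^p(t)=0$, then $t>0$ and $q_i^r>0$ near $t$. Class $i$ must be served in every left neighborhood of $t$, since otherwise $q_i^p$ would be strictly increasing up to $t$. Thus $\pi(t)=I_i(t-)\le I_i(t)\le\pi(t)$. This proves (b).

*The remaining statements.* The function $I_i$ is now continuous. It equals $\pi$ when class $i$ is empty and decreases on each backlog period. It is therefore nonincreasing, and nonnegative because $I_i(T)=0$. In particular, $\pi=\max_iI_i$. By (10), $\nu_i$ has a density $v_i\in[0,P_i]$, which we take to vanish where class $i$ is backlogged. This gives (2), and hence
$$\frac d{dt}\Big[e^{-\theta_i\gamma_it}(1-P_i)\Big]=\kappa_ie^{-\theta_i\gamma_it}\dot I_i\le0. \tag{11}$$
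Since $P_i(T)=1$, we get $P_i\le1$, which completes (a).

Let $\tau$ be the first zero of $\pi$. Statement (d) was proved above. The server is fully busy before $\tau$, so $\tau\le W<T$. On $[\tau,T]$ every $I_i$ vanishes. No class can be backlogged there, and (11) gives $P_i=1$. This proves (c). ∎

### Proof of Lemma 2

In instance $N$ we have $\gamma_k\theta_k=\lambda_k$. Equations (1) and (2) give
$$\dot x_k^N=-\lambda_ku_k^N,\qquad \dot J_k^N=-\lambda_kh_k(1-v_k^N),\qquad \dot q_k^p=x_k^N-u_k^N-\gamma_kq_k^p, \tag{12}$$
with $x_k^N(0)=b_k$ and $J_k^N(3)=h_k$. So $x_k^N$ and $J_k^N$ are nonincreasing, and they are bounded and Lipschitz uniformly in $N$. Moreover,
$$0\le NI_k^N\le J_k^N,\qquad 0\le q_k^p\le b_kh_k/N.$$
Thus $I_k^N$ and $q_k^p$ tend to zero uniformly.

By the Arzelà–Ascoli, Banach–Alaoglu, and Helly selection theorems, there is a subsequence along which $x^N$, $J^N$, and $u^N$ converge as stated, and the monotone functions $NI_k^N$ converge pointwise to limits $\hat I_k$. Then $N\pi^N\to\Pi=\max_k\hat I_k$, and
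$$P_k^N\to\hat P_k=(J_k-\hat I_k)/h_k\in[0,1].$$
These pointwise limits are also $L^1$ limits, by bounded convergence. Part (a) follows from Lemma 1 and $W\le5/2$.

*The bids.* Since $\int|v_k^N-P_k^N|\,dt=I_k^N(0)\to0$, we have $v_k^N\to\hat P_k$ in $L^1$. Lemma 1(a) and (b) give $v_k^N(N\pi^N-NI_k^N)=0$, so $\hat P_k(\Pi-\hat I_k)=0$ a.e. Where $\hat P_k>0$, this gives $h_k\hat P_k=J_k-\Pi$. Where $\hat P_k=0$, we have $J_k=\hat I_k\le\Pi$. Hence
$$h_k\hat P_k=(J_k-\Pi)^+\quad\text{a.e.}$$
Part (b) now follows from (12) and the bound $J_k=\hat I_k+h_k\hat P_k\le\Pi+h_k$.

*The loads.* By (12), for all $s<t$,
$$\int_s^t(x_k^N-u_k^N)\ \ge\ q_k^p(t)-q_k^p(s)\ \to\ 0.$$
So $u_k\le x_k$ a.e. Together with the first equation of (12), this proves (c).

*The allocation.* Since $q_k^pv_k^N=0$, equations (2) and (12) give
$$\frac d{dt}\Big[q_k^p\,(P_k^N-\theta_k)\Big]=(x_k^N-u_k^N)(P_k^N-\theta_k).$$
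Integrate over $[0,3]$ and let $N\to\infty$. The left side tends to zero. On the right, the first factor is bounded and converges weak*, and the second converges to $\hat P_k$ in $L^1$. Therefore $\int(x_k-u_k)\hat P_k\,dt=0$. Both factors are nonnegative, so $u_k=x_k$ a.e. where $J_k>\Pi$.

In the same way, the identities $u_k^N(N\pi^N-NI_k^N)=0$ and $(1-\sum_ku_k^N)N\pi^N=0$ yield
$$u_k(\Pi-\hat I_k)=0,\qquad \Big(1-\sum_ku_k\Big)\Pi=0\qquad\text{a.e.}$$
The constraint $\sum_ku_k\le1$ also passes to the limit. Since $\hat I_k\le J_k$, this proves (d). ∎
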